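# On the Limits of Time-Invariant Consensus Algorithms with Markovian Noise: Relaxation Time, Spectral Gap and Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the relaxation time $\tau$ of Markovian noise and the spectral gap $\rho$ jointly limit a class of decentralized stochastic approximation schemes. The class consists of stable linear schemes with constant coefficients that store $m$ vectors per agent and gossip a bounded number of times per sample. The chain is stationary, the local noise is additive up to a term bounded by the mean field, and errors are measured at a uniformly random iterate.

Consider large odd rings and horizons $T$ beyond a polynomial in $1/\rho$. Among schemes with stationarity rate $O(1/\sqrt T)$, the best worst-case consensus error is $\Theta(\sqrt{\tau_*}\,(\rho T)^{-m/2})$. In general $\tau_*=\min\{\tau,1/\rho\}$. For reversible chains this improves to $\min\{\tau,1/\sqrt\rho\}$ when $m$ is even, and does not improve when $m$ is odd. The same dichotomy determines the optimal stationarity rate when the noise cancels in the network average. The lower bound comes from a resonance between the chain and the slow network modes.

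## 1 Introduction

Wai [1] analyzed decentralized stochastic approximation (DSA) when one Markov chain drives all agents and the averaged mean field is a biased gradient. Both the squared mean field and the consensus error are $O(\log T/\sqrt T)$. The constants grow with the mixing time of the chain and with the inverse spectral gap of the network.

The usual ways to improve DSA, such as gradient tracking, momentum and accelerated gossip, add state vectors to a linear recursion. We ask how much of the interaction between the chain and the network such changes can remove. For stable schemes with constant coefficients, our contributions are:

- We prove a lower bound on odd rings for every number $m$ of stored vectors, jointly in $T$, $\rho$ and $\tau$. The hard problems satisfy the assumptions of [1].
- We give a scheme with one gossip round per sample that matches the bound for large $T$, without logarithmic factors. It tolerates gradient bias, under the noise model of Section 2.
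- We show that, for large $T$, Markov dependence multiplies the optimal squared consensus error by the following factor $\tau_*$:

| chain | $m$ odd | $m$ even |
|---|---|---|
| reversible | $\min\{\tau,1/\rho\}$ | $\min\{\tau,1/\sqrt\rho\}$ |
| general | $\min\{\tau,1/\rho\}$ | $\min\{\tau,1/\rho\}$ |

The closest results concern individual algorithms. The analysis of decentralized SGD in [3] contains the terms corresponding to $m=1$ with independent noise or static heterogeneity, and a lower bound for the latter. Sharp spectral bounds for gradient tracking with independent noise appear in [4], and a mixing-time lower bound for centralized SGD in [5]. For independent noise, the oracle lower bounds of [6, 7] are nearly attained by methods with long inner gossip loops, which lie outside our class. To our knowledge, neither the joint law above nor its dependence on reversibility and parity has appeared before.

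Several ideas are borrowed. Huang, Pu and Nedić [8] use momentum and accelerated gossip to reduce consensus noise in a single loop. Viewing algorithms as linear systems and bounding them through characteristic polynomials follows [9, 10]. Trade-offs between speed and white-noise amplification for momentum methods are studied in [11].

## 2 Decentralized SA Schemes

There are $n$ agents. At iteration $t$, agent $i$ holds $\theta_i^t\in\mathbb R^d$ and computes $u_i^t=H_i(\theta_i^t;X^{t+1})$. Write $\theta_c^t=\frac1n\sum_i\theta_i^t$ and $\bar H=\frac1n\sum_iH_i$. Fix constants $L\ge3$ and $0<c_0\le1\le d_0$.

**H1.** The gossip matrix $A$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ have modulus at most $1-\rho$, where $\rho\in(0,1]$.

**H2.** The chain $(X^t)$ is stationary, with kernel $\mathsf P$ and law $\mu$. For some $\tau\in[1,\infty]$, every centered $f$ satisfies $\|\mathsf Pf\|_{L^2(\mu)}\le(1-1/\tau)\|f\|_{L^2(\mu)}$.

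Let $h(\theta)=\mathbb E_\mu\bar H(\theta;X)$ be the averaged mean field.

**H3.** There is a potential $V$ with $V(0)-\inf V\le1$ such that
$$\langle h,\nabla V\rangle\ge c_0\|h\|^2,\qquad \|\nabla V\|^2\le d_0\|h\|^2 .$$
The maps $\nabla V$ and $H_i(\cdot;X)$ are $L$-Lipschitz.

**H4.** The Poisson equation $\hat H-\mathsf P\hat H=\bar H-h$ has a solution with $\|\hat H\|\le\sigma$ and with $\mathsf P\hat H(\cdot;X)$ $L$-Lipschitz.

**H5.** The local deviations have the form $H_i(\theta;X)-\bar H(\theta;X)=\xi_i(X)+\chi_i(\theta;X)$, where
$$\tfrac1n\textstyle\sum_i\mathbb E_\mu\|\xi_i\|^2\le1,\qquad \tfrac1n\sum_i\|\chi_i(\theta;X)\|^2\le L^2\|h(\theta)\|^2 .$$
If $\tau<\infty$, each $\xi_i$ is centered.

As in [1], only the averaged field has to resemble a gradient, and the averaged noise is bounded separately from the local noise. Thus $\sigma=0$ describes noise that cancels across the network. Assumption H5 splits the heterogeneity condition of [1] into a constant and a growing part, and takes the constant part to be additive. The deviations in decentralized TD(0) are additive. Static heterogeneity is included at $\tau=\infty$.

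The *general class* consists of all problems satisfying H2–H5, in any dimension. The *reversible class* also requires $\mathsf P$ to be reversible. The errors are
$$S=\frac1T\sum_{t<T}\mathbb E\|h(\theta_c^t)\|^2,\qquad C^2=\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\theta_i^t-\theta_c^t\|^2 .$$
The time average is the random termination rule of [1] for constant steps.

### 2.1 Time-Invariant Schemes

An *$(m,k)$-scheme* is given by polynomials $F(\lambda)\in\mathbb R^{m\times m}$ and $\mathbf b(\lambda),\mathbf c(\lambda)\in\mathbb R^m$ of degree at most $k$, where $m,k\ge1$. It keeps states $s_1,\dots,s_m\in\mathbb R^{n\times d}$, initially zero, and runs
$$\theta^t=\sum_j\mathbf c_j(A)s_j^t,\qquad s_j^{t+1}=\sum_lF_{jl}(A)s_l^t-\mathbf b_j(A)u^t. \tag{1}$$
The coefficients may be tuned to $A$, $T$ and the problem class, and are the same in every dimension.

Put $\tilde F=F-\mathbf b\mathbf c^\top$. The scheme is *stable* if $\tilde F(\lambda)$ has spectral radius at most one at every eigenvalue $\lambda$ of $A$. This only excludes exponential growth on the problem $H_i(\theta)=\theta$.

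Constant-step DSA is the $(1,1)$-scheme $F=\lambda$, $\mathbf b=\gamma$, $\mathbf c=1$. Gradient tracking is a $(2,1)$-scheme.

Below, $\lesssim$, $\asymp$ and the word "constant" allow dependence on $m,k,L,c_0,d_0$ only.

### 2.2 A Cascade of Oscillators

Given a step size $\gamma>0$, set
$$\Lambda=(I-A)/4,\qquad \delta=c_0/(4L),\qquad \beta=m\gamma/\delta .$$
Let $\beta_1=0$ and $\beta_j=\beta$ for $j\ge2$. Let $\kappa_j=(j/(2m))^2$ for even $j$ and $\kappa_j=0$ for odd $j$. The upper bound uses the $(m,1)$-scheme
$$s_j^{t+1}=\big((1-\beta_j)I-\Lambda\big)s_j^t+s_{j+1}^t-\kappa_j\Lambda s_{j-1}^t,\qquad j=1,\dots,m, \tag{2}$$
with $\theta^t=s_1^t$, $s_0^t=0$ and $s_{m+1}^t=-\gamma\beta^{m-1}u^t$. For $m=1$ this is DSA with a lazy gossip matrix.

## 3 Finite-Time Analysis

Define
$$\tau_\gamma=\begin{cases}\min\{\tau,(\gamma+\sqrt\rho)^{-1}\}&\text{for the reversible class with } m\text{ even},\\ \min\{\tau,(\gamma+\rho)^{-1}\}&\text{otherwise},\end{cases}$$
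$$\Gamma(\gamma)=\Big(\frac{\gamma}{\gamma+\sqrt\rho}\Big)^{m-1}\frac{\gamma}{\gamma+\rho},\qquad \Phi(\gamma)=\Gamma(\gamma)\sqrt{(\gamma+\rho)\tau_\gamma}\le1 .$$
Changing $\gamma$ by a constant factor changes $\Phi$ by at most a constant factor. With $\tau_*$ as in the table,
$$\Phi(\gamma)\asymp\sqrt{\tau_*}\,(\gamma/\sqrt\rho)^m\qquad\text{for }\gamma\le\rho. \tag{3}$$

The *ring* has weight $1/2$ on each self-loop and $1/4$ on each edge. Its eigenvalues are $\lambda_l=\cos^2(\pi l/n)$ for $0\le l<n$, so $\rho=\sin^2(\pi/n)\asymp n^{-2}$.

**Theorem 1.** *There are constants $n_0,\varepsilon_0>0$ with the following property. Take either class, any $\tau$, a ring of odd size $n\ge n_0$, a stable $(m,k)$-scheme, $T\ge1$ and $0<\varepsilon\le\varepsilon_0$. The class contains a problem with $\sigma=0$ on which $S\le\varepsilon$ implies*
$$C\ge\min_i\frac1T\sum_{t<T}\mathbb E\|\theta_i^t-\theta_c^t\|\gtrsim\Phi\Big(\frac1{\varepsilon T}\Big)\qquad\text{and}\qquad S\gtrsim\Phi\Big(\frac1{\varepsilon T}\Big)^2 .$$

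**Theorem 2.** *There is a constant $\gamma_0>0$ with the following property. Assume H1. Let $\gamma\le\gamma_0\rho$ if $m=1$, and $\gamma\le\gamma_0\sqrt\rho$ if $m\ge2$. Then (2) is stable, and on every problem of the class under consideration,*
$$S\lesssim\frac1{\gamma T}+\gamma\sigma^2+\Phi(\gamma)^2,\qquad C\lesssim\Phi(\gamma)+\Gamma(\gamma)\sqrt S .$$

**Corollary 1.** *Take either class, an odd ring with $n\ge n_0$, and $T\ge T_0\rho^{-(m+3)}$ for a large constant $T_0$. Optimize over stable $(m,k)$-schemes.*

*(a) Let $\sigma=1$. Among schemes with worst-case $S\le a_0/\sqrt T$, for a suitable constant $a_0$, the optimal worst-case consensus error is*
$$C\asymp\sqrt{\tau_*}\,(\rho T)^{-m/2}.$$

*(b) Let $\sigma=0$. The optimal worst-case stationarity error is*
$$S\asymp\tau_*^{1/(2m+1)}(\sqrt\rho\,T)^{-2m/(2m+1)}.$$

*Proof.* For (a), take $\gamma=T^{-1/2}$ in Theorem 2. By (3), $\Phi^2\lesssim\rho^{-2}/T\le T^{-1/2}$. Hence $S\lesssim T^{-1/2}\le\rho$, and so $\Gamma\sqrt S\lesssim\Phi$. Theorem 1 with $\varepsilon=a_0/\sqrt T$ gives the lower bound.

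For (b), take $\gamma=(\rho^m/(\tau_*T))^{1/(2m+1)}\le\gamma_0\rho$ and $\varepsilon=1/(\gamma T)\le\varepsilon_0$. Then $\Phi(\gamma)^2\asymp\varepsilon$. Theorem 2 gives $S\lesssim\varepsilon$, and Theorem 1 gives either $S>\varepsilon$ or $S\gtrsim\varepsilon$. ∎

Within this class of schemes, the consensus rate of [1] is therefore optimal up to its logarithm for one stored vector. With two vectors and $\tau\ge1/\rho$, the optimal consensus error is $\rho^{-5/4}/T$ for reversible chains and $\rho^{-3/2}/T$ for general chains. For independent samples it is $\rho^{-1}/T$.

The mechanism is as follows. A scheme that uses all its states for smoothing has poles with damping $O(\gamma+\rho)$ and frequency $O(\sqrt\rho)$ on the slow network modes. An irreversible chain can oscillate at one of these frequencies. A reversible chain can resonate fully only with a nearly real pole. A real system of even order can avoid such poles, while one of odd order cannot.

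### 3.1 Proof of Theorem 1

Define
$$f_j(\lambda)=\mathbf c^\top\tilde F^{j-1}\mathbf b,\qquad R(z,\lambda)=\sum_{j\ge1}f_j(\lambda)z^{-j}.$$
If a coordinate of the update has the form $u^t=\theta^t+e^t$, then (1) gives, in that coordinate,
$$\theta^t=-\sum_{j=1}^tf_j(A)e^{t-j}. \tag{4}$$

Fix $\gamma\in(0,1]$ with $\gamma T\ge2(m+2)$, to be chosen below. For the general class let
$$\mathcal Q=\{q\in\mathbb C:|q|\le1-\max(\gamma,1/\tau)\}.$$
For the reversible class, intersect this set with $[0,1]$. Put
$$a_i(q,\lambda)=\sum_{j=1}^if_j(\lambda)q^{i-j},\qquad \eta^2=\max_{q\in\mathcal Q,\ 1\le l<n}(1-|q|)\sum_{i\le T/2}|a_i(q,\lambda_l)|^2. \tag{5}$$
The number $\eta$ measures the disagreement that an admissible chain can produce. It also bounds the transfer function.

**Lemma 1.** *Let $q\in\mathcal Q$ and $|z|=1+\Delta$ with $\gamma\le\Delta\le m+1$. For $1\le l<n$,*
$$|R(z,\lambda_l)|\lesssim\frac{\eta\,|z-q|}{\sqrt{(1-|q|)\Delta}} .$$
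*The same bound holds for $R(z,1)$ if also $\Delta\ge1/n$.*

The main step is to bound $R(z,1)$ closer to the unit circle.

**Lemma 2.** *For $z_0=1+\gamma$ we have $|R(z_0,1)|\lesssim\eta/\Phi(\gamma)$. In the general class this holds for every $z_0$ with $|z_0|=1+\gamma$.*

**The hard problem.** Let $(q,l)$ attain the maximum in (5). Consider the following chain $Z^t$ on the unit circle, started uniformly. With probability $|q|$ it rotates by $\arg q$, and otherwise it is resampled uniformly. Its kernel has norm $|q|$ on centered functions, and it is reversible if $q\ge0$. A product $X=(Z_1,\dots,Z_K)$ of $K$ independent copies has the same two properties. Set
$$\xi(X)=K^{-1/2}(\operatorname{Re}Z_1,\dots,\operatorname{Re}Z_K)^\top,\qquad v_i=\big(\cos\tfrac{2\pi li}n,\ \sin\tfrac{2\pi li}n\big)^\top .$$

Let $\theta=(x,y,W)\in\mathbb R\times\mathbb R\times\mathbb R^{2\times K}$, and let $\hat W$ be the projection of $W$ on the Frobenius unit ball. Define
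$$V(\theta)=\tfrac12\big((x-1)^2+y^2+\|W\|^2\big),\qquad \psi_i(W)=\|v_i^\top\hat W\|-\tfrac1n\textstyle\sum_j\|v_j^\top\hat W\|,$$
$$H_i(\theta;X)=\nabla V(\theta)+\big(0,\ \psi_i(W),\ v_i\xi(X)^\top\big).$$
Since $\sum_iv_i=0$ and $\sum_i\psi_i=0$, we have $\bar H=h=\nabla V$. Each $H_i$ is $3$-Lipschitz, $\|\xi\|\le1$, and $|\psi_i|\le\min\{\|W\|,1\}$. So H2–H5 hold with $\sigma=0$. The assumptions of [1] hold too, with $\sigma_h=0$, $\sigma_o=3n$ and Poisson solutions bounded by $(1-|q|)^{-1}$.

**The disagreement is large.** Both components of $(v_i)_i$ are eigenvectors for $\lambda_l$. By (4),
$$W_i^t=-v_i\alpha_t^\top,\qquad \alpha_t=\sum_{j=1}^tf_j(\lambda_l)\,\xi(X^{t+1-j}).$$
For one copy of the chain, $Z^{t+1}=qZ^t+D^{t+1}$, where the $D^t$ are martingale differences of variance $1-|q|^2$. Hence
$$\sum_{j=1}^tf_j(\lambda_l)Z^{t+1-j}=\sum_{i=1}^ta_iD^{t+1-i}+qa_tZ^0 .$$
The terms on the right are orthogonal, and the law of the sum is rotation invariant. Its real part therefore has second moment at least $\eta^2/2$ when $t\ge T/2$.

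Put $\varphi_t=\min\{\|\alpha_t\|,1\}$. By the law of large numbers, we can choose $K$ so large that
$$\mathbb E\|\theta_i^t-\theta_c^t\|\ge\mathbb E\varphi_t\ge\tfrac12\min\{\eta,1\}\qquad\text{for all }i\text{ and }T/2\le t<T. \tag{6}$$

**Disagreement biases the average.** As $n$ is odd, $\frac1n\sum_j(v_j^\top v_i)^2=\frac12$. Thus $\psi_i(W_i^t)=\kappa\varphi_t$ for a number $\kappa\in[1-2^{-1/2},1]$ independent of $i$. By (4), all agents share the coordinates
$$x^t=\sum_{j\le t}f_j(1),\qquad y^t=-\kappa\sum_{j\le t}f_j(1)\varphi_{t-j}.$$
Summing gives $\sum_{t<T}y^t=-\kappa\sum_{t<T}\varphi_tx^{T-1-t}$. Since $0\le\varphi_t\le1$,
$$\frac\kappa T\sum_{t<T}\mathbb E\varphi_t\le\frac1T\sum_{t<T}\big(\mathbb E|y^t|+|1-x^t|\big)\le2\sqrt S. \tag{7}$$

**A convergent scheme must respond.** The initial point gives $S\ge1/T$, so there is nothing to prove if $\varepsilon T<1$. Otherwise choose $\gamma=c_1/(\varepsilon T)$ for a small constant $c_1$. This choice is allowed when $\varepsilon_0\le c_1/(2m+4)$.

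Suppose $S\le\varepsilon$. The vector $(\tilde F(1)^t\mathbf b(1),\,1-x^t)$ evolves under a block triangular matrix of spectral radius one, and
$$\sum_{t\ge0}(1-x^t)z^{-t-1}=\frac{1-R(z,1)}{z-1}.$$
Lemma 5 in Appendix F, applied at $z=1+\gamma$, gives
$$|1-R(1+\gamma,1)|^2\lesssim\gamma\sum_{t<T}(1-x^t)^2\le\gamma\varepsilon T=c_1 .$$
For small $c_1$ we get $|R(1+\gamma,1)|\ge1/2$. Lemma 2 then yields $\eta\gtrsim\Phi(\gamma)\asymp\Phi(1/(\varepsilon T))$. Together with (6), (7) and $\Phi\le1$, this proves the theorem. ∎

**Extension to the best iterate.** For general chains, the consensus lower bound does not depend on the termination rule.

**Proposition 1.** *In the setting of Theorem 1, the general class contains a problem with $\sigma=0$ on which $\min_{t<T}\mathbb E\|h(\theta_c^t)\|^2\le\varepsilon$ implies*
$$\mathbb E\|\theta_i^t-\theta_c^t\|\gtrsim\Phi(1/(\varepsilon T))\qquad\text{for all }i\text{ and }T/2\le t<T .$$

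The proof is in Appendix E. In particular, the separation between reversible and general chains for even $m$ persists when stationarity is measured at the best iterate.

### 3.2 Proof of Theorem 2

Following [1], we treat the consensus error and the averaged iterate separately. Both lemmas assume the hypotheses of Theorem 2.

**Lemma 3.** *Scheme (2) is stable, and $C\lesssim\Phi(\gamma)+\Gamma(\gamma)\sqrt S$.*

**Lemma 4.** *Scheme (2) satisfies $S\lesssim(\gamma T)^{-1}+\gamma\sigma^2+C^2$.*

Both errors are finite, because the updates are Lipschitz and $H_i(0;\cdot)\in L^2(\mu)$. The step size condition gives $\Gamma(\gamma)\le\gamma_0$. Substitute Lemma 3 into Lemma 4 and absorb the term $\Gamma^2S$. ∎

## 4 Conclusions

For stable time-invariant schemes on rings, and for large $T$, the cost of Markov dependence stops growing at $\tau\asymp1/\rho$. It stops earlier, at $\tau\asymp1/\sqrt\rho$, for reversible chains and an even number of states.

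The lower bounds do not cover diminishing steps, long inner loops or nonlinear schemes. We do not claim that the centralized term $\gamma\sigma^2$ has the best dependence on $\tau$. Whether Proposition 1 extends to reversible chains remains open.

## Appendix A: Proof of Lemma 1

We have $\sum_ia_iz^{-i}=R(z,\lambda)\,z/(z-q)$. The vector $(\tilde F^i\mathbf b,a_i)$ evolves under a block triangular matrix whose eigenvalues are $q$ and those of $\tilde F$. By Lemma 5, for every eigenvalue $\lambda$ of $A$,
$$|R(z,\lambda)|^2\lesssim\frac{|z-q|^2}{\Delta}\sum_{i\le I_\Delta}|a_i(q,\lambda)|^2,\qquad I_\Delta=m+1+\frac1{16k\Delta}\le\frac T2 .$$
For $\lambda=\lambda_l$ with $l\ne0$, the claim follows from (5).

For $\lambda=1$ we use the polynomial argument of [12]. Let $p$ be a complex polynomial of degree at most $n/4$. Let $e,e'$ be the indicators of two arcs of $\lfloor n/8\rfloor$ nodes at distance more than $n/4$. Then $e^\top p(A)e'=0$. Separating the components along $\mathbf 1$ gives
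$$|p(1)|\le16\max_{l\ne0}|p(\lambda_l)| .$$
If $\Delta\ge1/n$ and $n\ge16k(m+1)$, each $a_i(q,\cdot)$ with $i\le I_\Delta$ has degree at most $2kI_\Delta\le n/4$. Apply the last inequality to their linear combinations with unit coefficient vectors. This gives $\sum_{i\le I_\Delta}|a_i(q,1)|^2\le256\,\eta^2/(1-|q|)$. ∎

## Appendix B: Proof of Lemma 2

Write $R=N/Q$ with $Q(z,\lambda)=\det(zI-\tilde F(\lambda))$. The polynomial $N$ has degree at most $m-1$ in $z$ and at most $2km$ in $\lambda$.

Let $\omega=\max\{\gamma,1/n\}$. By stability, every root of $Q(\cdot,1)$ is at distance at least $\gamma$ from $z_0$. Let $r$ be the largest of these distances.

**Case 1: $r\ge\omega$.** Apply Lemma 1 at the points $z_j=z_0+j\omega z_0/|z_0|$, $1\le j\le m$, with $q=(1-\max\{\omega,1/\tau\})z_0/|z_0|$. It gives
$$|R(z_j,1)|\lesssim\eta\sqrt{1+1/(\omega\tau)} .$$
The $m$th finite difference of $N(\cdot,1)$ vanishes, so $|N(z_0,1)|\le2^m\max_j|N(z_j,1)|$.

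In the ratio $|Q(z_j,1)/Q(z_0,1)|$, the farthest root contributes $O(1)$, and each other root contributes $O(\omega/\gamma)$. Therefore
$$|R(z_0,1)|\lesssim\eta\,(\omega/\gamma)^{m-1}\sqrt{1+1/(\omega\tau)}\lesssim\eta/\Phi(\gamma).$$
The last step uses $(\gamma+\rho)/(\gamma^2\tau_\gamma)\ge\max\{1,1/(\gamma\tau)\}$.

**Case 2: $r<\omega$.** Now $\gamma\le r<1/n$. Put $r'=r+n^{-2}\le2/n$.

*Step 1: locating the poles.* The mean of the roots of $Q(\cdot,1)$ is real, so $|\operatorname{Im}z_0|\le r$. Hence $|z_0-\iota|\le2r$ for a sign $\iota\in\{\pm1\}$. In the reversible class, $\iota=1$.

Let $E(\lambda)=I-\iota\tilde F(\lambda)$. The eigenvalues of $E(1)$ have modulus at most $3r$. The polynomials $\operatorname{tr}E$ and $\operatorname{tr}E^2$ have degree at most $4k$, and stability bounds them by $4m$ on the spectrum of $A$. For $n\ge n_0$, that spectrum contains $4k+1$ points at mutual distances $\gtrsim1$. By interpolation, both polynomials are $O(1)$-Lipschitz on $[0,1]$.

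Fix $1\le l\le2km+1$, so that $1-\lambda_l\lesssim n^{-2}$. Let $p_1,\dots,p_m$ be the roots of $Q(\cdot,\lambda_l)$, and put $e_j=1-\iota p_j$. Stability gives $\operatorname{Re}e_j\ge0$. The Lipschitz bounds give
$$\textstyle\sum_j\operatorname{Re}e_j\lesssim r',\qquad|\sum_je_j^2|\lesssim n^{-2}.$$
Since $\sum_j|e_j|^2=2\sum_j(\operatorname{Re}e_j)^2-\operatorname{Re}\sum_je_j^2$, we obtain
$$1-|p_j|\lesssim r',\qquad|p_j-\iota|\lesssim1/n. \tag{8}$$

*Step 2: interpolating next to the poles.* For $n\ge n_0$ the $p_j$ are nonzero. Let $\zeta_j=(1+jr')p_j/|p_j|$. These points are at mutual distances at least $r'$. By (8), $|\zeta_j-p_j|\lesssim r'$ and $|z_0-\zeta_j|\lesssim1/n$. It follows that
$$|Q(\zeta_j,\lambda_l)|\lesssim r'\prod_{i\ne j}|\zeta_j-\zeta_i| .$$
Lagrange interpolation at the $\zeta_j$ now gives
$$|N(z_0,\lambda_l)|\lesssim r'\sum_j|R(\zeta_j,\lambda_l)|\prod_{i\ne j}|z_0-\zeta_i|. \tag{9}$$

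*Step 3: choosing the chain.* Put $B_1=r'+1/\tau$ and $B_2=1/n+1/\tau$. Lemma 1 provides two bounds.

- If the class is general, or if $p_j>0$, take $q=(1-\max\{r',1/\tau\})p_j/|p_j|$. Then $|R(\zeta_j,\lambda_l)|\lesssim\eta\sqrt{B_1/r'}$.
- In the reversible class, take $q=1-\max\{1/n,1/\tau\}$. Then $|R(\zeta_j,\lambda_l)|\lesssim\eta\sqrt{B_2/r'}$ for every $j$.

Let $B=B_2$ in the reversible class with $m$ even, and $B=B_1$ otherwise. We claim that
$$|N(z_0,\lambda_l)|\lesssim\eta\,n^{-(m-1)}\sqrt{r'B}. \tag{10}$$
This is immediate from (9), except in the reversible class with $m$ odd.

In that case the real polynomial $Q(\cdot,\lambda_l)$ has a real root, which we label $p_1$. It is positive by (8), so the first bound handles the term $j=1$. Every other term contains the factor $|z_0-\zeta_1|\le r'$, and is therefore
$$\lesssim\eta\,n^{-(m-1)}\sqrt{r'(nr')^2B_2}.$$
Since $(nr')^2B_2\le4B_1$, the claim follows.

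*Step 4: extrapolating to $\lambda=1$.* For $n\ge n_0$, the numbers $n^2(1-\lambda_l)$ with $1\le l\le2km+1$ are $O(1)$ and at mutual distances at least one. Interpolation in the variable $n^2(1-\lambda)$ therefore extends (10) to $\lambda=1$. As $|Q(z_0,1)|\ge r\gamma^{m-1}$,
$$|R(z_0,1)|\lesssim\eta\,(n\gamma)^{-(m-1)}\sqrt{r'B}/r .$$
The last factor is nonincreasing in $r$. At $r=\gamma$ we have $r'\asymp\gamma+\rho$ and $B\asymp1/\tau_\gamma$, which gives the bound $\eta/\Phi(\gamma)$. ∎

## Appendix C: Proof of Lemma 3

On an eigenvector of $A$ with eigenvalue $\lambda$, the transfer function of (2) from $-u$ to $\theta$ is
$$G(z,\lambda)=\gamma\beta^{m-1}/\det(zI-F(\lambda)).$$
Let $\lambda\ne1$ and $\nu=(1-\lambda)/4\in[\rho/4,1/2]$. For small $\gamma_0$ we have $\beta\le\sqrt\rho/(2m)$. The matrix $F$ is block triangular, and its eigenvalues are:

- $1-\nu-\beta/2\pm\mathrm i\sqrt{\nu/m^2-\beta^2/4}$, if $m\ge2$;
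- $1-\nu-\beta\pm\mathrm i\,j\sqrt\nu/(2m)$, for even $j$ with $4\le j\le m$;
- $1-\nu-\beta_m$, if $m$ is odd.

Their mutual distances are at least $\sqrt\nu/(2m)$. Each eigenvalue $p$ satisfies $1-|p|\gtrsim\gamma+\rho$. For $m\ge2$ this follows from $|p|^2\le1-\nu-\beta+\nu/4$, and for $m=1$ from $\gamma\le\rho$. If $m$ is even, every $p$ also has $|\operatorname{Im}p|\gtrsim\gamma+\sqrt\rho$.

By partial fractions,
$$G=\sum_p\frac{g_p}{z-p},\qquad|g_p|\lesssim\gamma(\gamma/\sqrt\rho)^{m-1}\asymp(\gamma+\rho)\Gamma. \tag{11}$$
In particular, the impulse response has $\ell^1$ norm $\lesssim\Gamma$.

Decompose the update as
$$u_i^t=\bar H(\theta_c^t;X^{t+1})+\xi_i(X^{t+1})+\chi_i(\theta_c^t;X^{t+1})+\big[H_i(\theta_i^t;X^{t+1})-H_i(\theta_c^t;X^{t+1})\big].$$
The first term creates no disagreement. By Young's convolution inequality in each eigenmode, the last two contribute $O(\Gamma(\sqrt S+C))$ to $C$.

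Let $\xi$ be the component of $(\xi_i)_i$ along a unit eigenvector, and put $\varrho_j=\mathbb E\langle\xi(X^0),\xi(X^j)\rangle$. Extend the chain to negative times by stationarity. Then
$$\mathbb E\Big\|\sum_{j\ge0}p^j\xi(X^{-j})\Big\|^2=\frac{\varrho_0+2\operatorname{Re}\sum_{j\ge1}p^j\varrho_j}{1-|p|^2}\le\frac{2\,|\sum_{j\ge0}p^j\varrho_j|}{1-|p|}.$$
By H2 and H5, the last sum has modulus at most $\varrho_0\min\{\tau,(1-|p|)^{-1}\}$.

If $\mathsf P$ is reversible, the spectral theorem writes this sum as the integral of $(1-px)^{-1}$ against a positive measure of mass $\varrho_0$ on $[-1,1]$. Since $|1-px|\ge|\operatorname{Im}p|$ for real $x$, its modulus is also at most $\varrho_0/|\operatorname{Im}p|$.

In every case the second moment is $\lesssim\varrho_0\tau_\gamma/(\gamma+\rho)$. A sum truncated to $j<t$ is a stationary sum minus $p^t$ times another, so it obeys the same bound up to a factor of four. Using (11) and summing over eigenvectors gives
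$$C\lesssim\Phi+\Gamma(\sqrt S+C).$$
The term $\Gamma C$ is absorbed because $\Gamma\le\gamma_0$.

For stability, let $|z|>1$ and use $\det(zI-\tilde F)=\det(zI-F)(1+G)$. The first factor is nonzero. If $\lambda\ne1$, then $|G|\lesssim\Gamma$, so $|G|<1$ for small $\gamma_0$. At $\lambda=1$,
$$G(z,1)=\frac{\gamma\,\mathbb Ez^{-D}}{z-1}, \tag{12}$$
where $D$ is a sum of $m-1$ independent geometric variables on $\{1,2,\dots\}$ with mean $1/\beta$. Thus $\gamma\mathbb ED\le\delta<1/2$, and $\gamma|\mathbb Ez^{-D}-1|\le\delta|z-1|$. Also
$$|z-1+\gamma|\ge\max\{\gamma,|z-1|-\gamma\}\ge|z-1|/2 .$$
Hence $1+G(z,1)\ne0$. ∎

## Appendix D: Proof of Lemma 4

We combine the Poisson decomposition of [1, 2] with an auxiliary iterate, as in [8]. Write $[\![f]\!]^2=\frac1T\sum_{t<T}\mathbb E\|f^t\|^2$, and let $\bar u^t$ be the averaged update. Put
$$h^t=h(\theta_c^t),\qquad w^t=\mathsf P\hat H(\theta_c^t;X^t),\qquad M^{t+1}=\hat H(\theta_c^t;X^{t+1})-w^t .$$
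The $M^t$ are martingale differences with second moment at most $\sigma^2$. By H4,
$$\bar u^t=h^t+M^{t+1}+w^t-w^{t+1}+e^t, \tag{13}$$
where
$$e^t=\big[\bar u^t-\bar H(\theta_c^t;X^{t+1})\big]+\big[w^{t+1}-\mathsf P\hat H(\theta_c^t;X^{t+1})\big].$$

By (12), $\theta_c^{t+1}-\theta_c^t=-\gamma\sum_{j=0}^t\Pr(D=j)\,\bar u^{t-j}$. Hence $[\![e]\!]\le LC+L\gamma[\![\bar u]\!]$. Since $[\![\bar u]\!]\le\sqrt S+LC+2\sigma$,
$$[\![e]\!]\lesssim C+\gamma\sqrt S+\gamma\sigma. \tag{14}$$

Define $y^t=-\gamma\sum_{j<t}\bar u^j-\gamma w^t$. Then $y^{t+1}=y^t-\gamma(h^t+M^{t+1}+e^t)$, and
$$\theta_c^t-y^t=\gamma w^t+\sum_{j=1}^t\gamma\Pr(D\ge j)\,\bar u^{t-j}.$$
The weights are nonincreasing, are at most $\gamma$, and sum to at most $\delta$. Insert (13). Use Young's inequality for $h+e$, orthogonality for $M$, and summation by parts for $w$. This gives
$$[\![\theta_c-y]\!]\le\delta(\sqrt S+[\![e]\!])+\sqrt{\gamma\delta}\,\sigma+3\gamma\sigma. \tag{15}$$

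Smoothness gives $\|\nabla V(0)\|^2\le2L$, and so $V(y^0)-\inf V\le2+L\gamma^2\sigma^2$. Sum the smoothness inequality for $V$ along $(y^t)$. The term $\langle\nabla V(y^t),M^{t+1}\rangle$ has mean zero, so H3 yields
$$c_0S\le\frac{2+L\gamma^2\sigma^2}{\gamma T}+\sqrt{d_0S}\,[\![e]\!]+L[\![\theta_c-y]\!](\sqrt S+[\![e]\!])+\frac{3L\gamma}2\big(S+\sigma^2+[\![e]\!]^2\big).$$
Insert (15), recall that $L\delta=c_0/4$, and split the cross terms by the arithmetic–geometric mean inequality. We obtain
$$S\lesssim(\gamma T)^{-1}+\gamma\sigma^2+[\![e]\!]^2+\gamma S .$$
Now use (14) and absorb the terms in $S$ for small $\gamma_0$. ∎

## Appendix E: Proof of Proposition 1

We use two published facts.

First, the function $U_J:\mathbb R^J\to\mathbb R$ of Carmon, Duchi, Hinder and Sidford has the following properties [13, Lemma 2].

- $U_J(0)-\inf U_J\le12J$.
- $\nabla U_J$ is $152$-Lipschitz, and $\|\nabla U_J\|_\infty\le23$.
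- If $|g_j|\le1/2$ for all $j\ge i$, then $\partial_jU_J(g)=0$ for all $j>i$.
- If $|g_J|\le1$, then $\|\nabla U_J(g)\|>1$.

Second, consider a proper rational transfer function of degree at most $m$ with all poles in the open unit disc. Its impulse response has $\ell^1$ norm at most $2m+1$ times its maximum modulus on the unit circle [14].

Take $J=\lfloor1/(3648\varepsilon)\rfloor$. Add to the hard problem a noiseless block, common to all agents, with potential $152\varepsilon\,U_J(\,\cdot\,/(152\sqrt\varepsilon))$. This potential is $1$-smooth with initial gap at most $1/2$, so H2–H5 still hold.

Let $g^t$ be the iterate in this block divided by $152\sqrt\varepsilon$. Then
$$g^t=-\frac1{152}\sum_{j=1}^tG_j\nabla U_J(g^{t-j}),\qquad \sum_jG_jz^{-j}=\frac{R(z,1)}{1-R(z,1)} .$$
The hypothesis forces $|g_J^t|>1$ for some $t<T$. Since $g^t$ is supported on its first $t$ coordinates, we may assume $T>J$. Put $D=\lceil T/J\rceil$, and build the hard problem with $\gamma=1/D\asymp1/(\varepsilon T)$. This choice is allowed for small $\varepsilon_0$.

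Suppose that $|R(z,1)|\le1/(6(2m+1))$ on $|z|=1+\gamma$. By the maximum principle, $R/(1-R)$ is analytic and bounded by $1/(3(2m+1))$ on $|z|\ge1+\gamma$. After rescaling $z$, the second fact gives
$$\sum_{j\le D}|G_j|\le(1+\gamma)^D/3\le1 .$$
A coordinate therefore stays below $23/152<1/2$ in modulus for $D$ steps after its first nonzero gradient. By induction on $i$, we get $|g_j^t|\le1/2$ for all $j\ge i$ and $t\le iD$. Taking $i=J$ is a contradiction.

Hence $|R(z_0,1)|\gtrsim1$ for some $z_0$ with $|z_0|=1+\gamma$. Lemma 2 and (6) finish the proof. ∎

## Appendix F: Auxiliary Lemma

The following estimate is in the spirit of Turán's power sum method.

**Lemma 5.** *Let $w_i=u^\top B^{i-1}v$, where $B\in\mathbb C^{(m+1)\times(m+1)}$ has spectral radius at most one. Let $|z|=1+\Delta$ with $0<\Delta\le m+1$, and put $I_\Delta=m+1+1/(16k\Delta)$. Then*
$$\Big|\sum_{i\ge1}w_iz^{-i}\Big|^2\lesssim\frac1\Delta\sum_{i\le I_\Delta}|w_i|^2 .$$

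*Proof.* Let $Y$ be the series and $Y_t$ its partial sums, so that
$$Y-Y_t=u^\top(B/z)^t(zI-B)^{-1}v .$$
Put $\ell=\lceil1/(16k(m+1)\Delta)\rceil$. Let $p(x)=\sum_jp_jx^j$ be the characteristic polynomial of $(B/z)^\ell$. By the Cayley–Hamilton theorem,
$$p(1)Y=\sum_{j=0}^{m+1}p_jY_{j\ell}.$$
We have $\sum_j|p_j|\le2^{m+1}$ and $|p(1)|\ge(1-|z|^{-\ell})^{m+1}\gtrsim1$. Finally $(m+1)\ell\le I_\Delta\lesssim1/\Delta$, so the Cauchy–Schwarz inequality bounds each $Y_{j\ell}$ as required. ∎

## References

[1] H.-T. Wai, "On the convergence of consensus algorithms with Markovian noise and gradient bias," *IEEE CDC*, 2020.

[2] B. Karimi, B. Miasojedow, E. Moulines, H.-T. Wai, "Non-asymptotic analysis of biased stochastic approximation scheme," *COLT*, 2019.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

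[4] S. Alghunaim, H. Cai, A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958.

[5] D. Sarkar, A. Chakrabartty, V. Aggarwal, "High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence," arXiv:2606.26316.

[6] Y. Lu, C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[7] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," arXiv:2210.07863.

[8] K. Huang, S. Pu, A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714.

[9] A. Sundararajan, B. Van Scoy, L. Lessard, "A canonical form for first-order distributed optimization algorithms," *ACC*, 2019.

[10] Y. Arjevani, S. Shalev-Shwartz, O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *JMLR*, 2016.

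[11] H. Mohammadi, M. Razaviyayn, M. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Automatic Control*, 2025.

[12] F. Chung, V. Faber, T. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[14] S. Boyd, J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, 1987.
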